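\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}_\varphi}
\newcommand{\proj}{\theta^\star_\sharp}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\SOT}{\mathrm{SOT}}
\newcommand{\UOT}{\mathrm{UOT}}
\newcommand{\SUOT}{\mathrm{SUOT}}
\newcommand{\USOT}{\mathrm{USOT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Comparison of Unbalanced Optimal Transport\\ with Its Sliced Variants}
\author{Claude}
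\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced optimal transport ($\UOT$) compares positive measures of arbitrary masses, and its sliced variant ($\SUOT$) does so through one-dimensional projections. The comparison theorem of Bonet, Nadjahi, S\'ejourn\'e, Fatras and Courty states that $\UOT\le c\,\SUOT^{1/(d+1)}$ on compact subsets of $\R^d$ for the cost $|x-y|^p$, with Kullback--Leibler penalties and $p\ge1$, or with total variation penalties and $p=1$. We give a short proof that $\UOT\le c\,\SUOT^{1/\max(d+1,\,p)}$ for both penalties and all $p\ge1$, with $c$ independent of $d$. The proof needs no duality: it combines Plancherel's identity with the triangle inequality for the Wasserstein distance. This yields the stated theorem for every pair $(d,p)$ for which it is true. Indeed, we show that it fails when $d\ge2$ and $p>d+1$, and that our exponent $1/p$ is then optimal.
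\end{abstract}

\section{Introduction}

A loss between measures is often replaced by a surrogate that is cheaper to evaluate. The replacement is justified if a small value of the surrogate forces a small value of the original loss. This paper concerns such a guarantee for the sliced versions of unbalanced optimal transport.

\textbf{Unbalanced Optimal Transport and Slicing.}
Unbalanced OT replaces the marginal constraints of optimal transport (OT) by penalties, so that mass can be created or destroyed \citep{liero,chizat}. Sliced OT ($\SOT$) averages transport costs over projections on lines \citep{rabin}. Following work on sliced partial transport \citep{bonneel,bai}, \citet{bonet} combined the two ideas into the losses $\SUOT$ and $\USOT$. They showed that $\SUOT\le\USOT\le\UOT$. Their main comparison result, Theorem~3.11, is the converse bound
\begin{equation}\label{eq:claim}
\UOT(\alpha,\beta)\le c\big(m(\alpha),m(\beta),\rho,R\big)\,\SUOT(\alpha,\beta)^{1/(d+1)} .
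\end{equation}
Here $\alpha,\beta$ are positive measures on a compact subset of $\R^d$ of radius $R$, the cost is $|x-y|^p$, and $c$ is non-decreasing in the masses $m(\alpha),m(\beta)$. The bound is stated in two cases: (i) penalties $\rho\KL$ and any fixed $p\ge1$; (ii) penalties $\rho\TV$ and $p=1$.

\textbf{Comparison Inequalities.}
The model for \eqref{eq:claim} is the bound of \citet{bonnotte} for balanced OT with $p=1$, whose exponent was improved to the optimal $1/d$ by \citet{carlier}. For the supremum over directions, \citet{bobkov} used Plancherel's identity to obtain an exponent that \citet{nilesweed} proved optimal. \citet{terzioglu} treat positive measures by normalizing them and adding terms for the masses and barycenters. The work closest to ours is that of \citet{zighem}, who finds the optimal balanced exponents for all $p$ by means of a multiscale smoothing inequality. Bounds in terms of $\SOT$ do not directly give \eqref{eq:claim}, even for probability measures. For instance, shifting a mass $\varepsilon$ between two fixed atoms costs order $\varepsilon$ in $\SOT$, but only $O(\varepsilon^2)$ in $\SUOT$ with KL penalties.

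\textbf{Contributions.}
We prove \eqref{eq:claim} for $p\le d+1$ by one primal argument that covers both penalties. It consists of two lemmas of a few lines each, Plancherel's identity and a geometric sum. The only result it takes from transport theory is the triangle inequality for the Wasserstein distance, and its constant does not depend on $d$.

The restriction on $p$ is necessary. For $d=1$ the bound is immediate for all $p$, but \emph{for $d\ge2$ and $p>d+1$, case (i) of \eqref{eq:claim} is false}. We give a counterexample, and in that range our argument yields the best possible exponent, $1/p$. The conclusion that $\SUOT$ and $\USOT$ metrize weak$^*$ convergence remains valid for all $p$.

\textbf{Outline.}
Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:results} states the results and the two lemmas, and explains what is borrowed from earlier proofs and what is removed from them. Complete proofs are in Appendix~\ref{app:proofs}.

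\section{Background}\label{sec:background}

We collect the notation, the three losses, and the elementary facts about them that we use.

\subsection{Notations}

We write $\Mp(\mathsf X)$ for the finite positive Borel measures on $\mathsf X\subset\R^d$, and $m(\alpha)$ for the mass of $\alpha$. The closed ball of radius $R$ about the origin is $B_R$, and its volume is $|B_R|$. A signed measure $\nu$ has Jordan decomposition $\nu^+-\nu^-$, norm $\|\nu\|=m(\nu^+)+m(\nu^-)$, and Fourier transform $\hat\nu(\xi)=\int e^{-i\langle\xi,x\rangle}\dd\nu(x)$. When $\nu$ has a density, $\|\nu\|$ is its $L^1$ norm. The uniform probability on $\Sph$ is $\sigma$, and $\proj\alpha$ is the image of $\alpha$ under $x\mapsto\langle\theta,x\rangle$.

We fix $p\in[1,\infty)$ and $\rho,R,M>0$, and set
\[
q\triangleq\max(p,2).
\]
The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $(p,\rho,R,M)$. In particular, $C$ does not depend on $d$.

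\subsection{Unbalanced Optimal Transport}

For $\eta,\alpha\in\Mp(\R^d)$ with Lebesgue decomposition $\eta=u\alpha+\eta^\perp$, let
\[
\D(\eta|\alpha)\triangleq\int\varphi(u)\dd\alpha+\varphi'_\infty\,m(\eta^\perp),
\qquad \varphi'_\infty\triangleq\lim_{u\to\infty}\varphi(u)/u .
\]
Throughout, $\varphi(u)$ is either $\rho(u\log u-u+1)$, which gives $\D=\rho\KL$, or $\rho|u-1|$, which gives $\D=\rho\TV$. In both cases
\begin{equation}\label{eq:phi}
\varphi(u)\ge\rho(\sqrt u-1)^2\ \text{ for }u\ge0,
\qquad \varphi'_\infty\ge\rho,
\qquad \varphi(u)\le\rho(1-u)\ \text{ for }0\le u\le1 .
\end{equation}
For KL, the first bound follows from $\log\sqrt u\ge1-1/\sqrt u$. Since $u-1=2(\sqrt u-1)+(\sqrt u-1)^2$, the Cauchy--Schwarz inequality and \eqref{eq:phi} give the usual Pinsker-type estimate
\begin{equation}\label{eq:pinsker}
\|\eta-\alpha\|=\int|u-1|\dd\alpha+m(\eta^\perp)\le2\sqrt{m(\alpha)\,\D(\eta|\alpha)/\rho}+\D(\eta|\alpha)/\rho .
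\end{equation}

\begin{definition}[Unbalanced OT \citep{liero}]
Let $\alpha,\beta\in\Mp(\R^d)$. The \emph{energy} of a plan $\pi\in\Mp(\R^d\times\R^d)$ with marginals $\pi_1,\pi_2$ is
\[
\int|x-y|^p\dd\pi(x,y)+\D(\pi_1|\alpha)+\D(\pi_2|\beta),
\]
and $\UOT(\alpha,\beta)$ is the infimum of the energy over all plans.
\end{definition}

Restricting the infimum to couplings, that is, to plans with $\pi_1=\alpha$ and $\pi_2=\beta$, defines $\OT(\alpha,\beta)$. The Wasserstein distance $W_p\triangleq\OT^{1/p}$ is a metric on compactly supported measures of a given mass, and on a compact set it metrizes their weak$^*$ convergence \citep[Theorems~7.3 and~7.12]{villani}.

\subsection{Sliced Variants}

\begin{definition}[Sliced losses \citep{rabin,bonet}]
For $\alpha,\beta\in\Mp(\R^d)$,
\begin{gather*}
\SOT(\alpha,\beta)\triangleq\int_{\Sph}\OT(\proj\alpha,\proj\beta)\dd\sigma(\theta),
\qquad
\SUOT(\alpha,\beta)\triangleq\int_{\Sph}\UOT(\proj\alpha,\proj\beta)\dd\sigma(\theta),\\
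\USOT(\alpha,\beta)\triangleq\inf_{\eta_1,\eta_2\in\Mp(\R^d)}\SOT(\eta_1,\eta_2)+\D(\eta_1|\alpha)+\D(\eta_2|\beta).
\end{gather*}
\end{definition}

The zero plan shows that $\UOT(\alpha,\beta)$ and $\SUOT(\alpha,\beta)$ are at most $\rho\,(m(\alpha)+m(\beta))$. For $d=1$ the two losses coincide, so \eqref{eq:claim} then holds for every $p$ with $c=\sqrt{\rho\,(m(\alpha)+m(\beta))}$.

\section{Comparing Unbalanced OT with Its Sliced Variants}\label{sec:results}

We first state the comparison and show where its exponent must change. We then present the two estimates behind it. The proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Equivalence of the Three Losses}

\begin{theorem}[Equivalence of $\SUOT$, $\USOT$ and $\UOT$]\label{thm:main}
Let $p\in[1,\infty)$ and $\D\in\{\rho\KL,\rho\TV\}$. There is a constant $c=c(p,\rho,R,M)$, non-decreasing in $M$, with the following property. For every $d\ge1$, every compact $\mathsf X\subset\R^d$ of radius $R$, and all $\alpha,\beta\in\Mp(\mathsf X)$ of mass at most $M$,
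\[
\SUOT(\alpha,\beta)\le\USOT(\alpha,\beta)\le\UOT(\alpha,\beta)\le c\,\SUOT(\alpha,\beta)^{1/\max(d+1,\,p)} .
\]
\end{theorem}

With $M=\max(m(\alpha),m(\beta))$, this gives case (ii) of \eqref{eq:claim} in full, and case (i) for $p\le d+1$. In particular, it covers the Gaussian--Hellinger--Kantorovich loss (KL penalties and $p=2$) in every dimension. The next result settles the remaining values of $p$.

\begin{proposition}[The exponent cannot exceed $1/p$]\label{prop:counter}
Let $d\ge2$, $p\in[1,\infty)$ and $\D\in\{\rho\KL,\rho\TV\}$. There are constants $\kappa,b>0$ and, for all small $\varepsilon>0$, probability measures $\alpha_\varepsilon,\beta_\varepsilon$ on $B_R$ such that
\[
\UOT(\alpha_\varepsilon,\beta_\varepsilon)\ge\kappa\varepsilon/2,
\qquad
\SUOT(\alpha_\varepsilon,\beta_\varepsilon)\le\USOT(\alpha_\varepsilon,\beta_\varepsilon)\le(\varepsilon/b)^p .
\]
\end{proposition}

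Letting $\varepsilon\to0$ shows that \eqref{eq:claim} fails for $d\ge2$ and $p>d+1$, even if $c$ is allowed to depend on $d$ and $p$. It also shows that the exponent in Theorem~\ref{thm:main} is optimal for $d\ge2$ and $p\ge d+1$.

\citet[Theorem~3.12]{bonet} deduce from \eqref{eq:claim} that their losses metrize weak$^*$ convergence. This conclusion holds without restriction on $p$.

\begin{corollary}[Weak$^*$ convergence]\label{cor:weak}
Let $p\in[1,\infty)$ and $\D\in\{\rho\KL,\rho\TV\}$, and let $\mathcal L$ be any of $\SUOT$, $\USOT$, $\UOT$. For $\mathsf X\subset\R^d$ compact and $\alpha_n,\alpha\in\Mp(\mathsf X)$, one has $\alpha_n\rightharpoonup\alpha$ if and only if $\mathcal L(\alpha_n,\alpha)\to0$.
\end{corollary}

\subsection{Two Elementary Estimates}

The first estimate says that one slice controls the Fourier transform along one ray.

\begin{lemma}[Fourier bound]\label{lem:fourier}
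Let $\alpha,\beta\in\Mp(\R^d)$ have mass at most $M$. For all $\theta\in\Sph$ and $r\ge0$,
\[
|\hat\alpha(r\theta)-\hat\beta(r\theta)|\lesssim(1+r)^{p/q}\;\UOT(\proj\alpha,\proj\beta)^{1/q}.
\]
\end{lemma}

Since $q\ge2$, the square of this bound can be averaged over $\theta$ by Jensen's inequality. Plancherel's identity then controls smoothed versions of $\alpha-\beta$ in terms of $\SUOT$. The second estimate converts this control into a transport cost.

\begin{lemma}[Smoothing bound]\label{lem:smooth}
Let $\psi$ be a probability density supported in $B_1$, and let $\psi_k(x)\triangleq2^{kd}\psi(2^kx)$. If $\alpha,\beta\in\Mp(B_R)$ and $m(\alpha)=m(\beta)\le M$, then for every integer $N\ge0$,
\[
W_p(\alpha,\beta)\lesssim2^{-N}+\sum_{k=0}^N2^{-k}\,\|(\alpha-\beta)*\psi_k\|^{1/p}.
\]
\end{lemma}

\subsection{Relation to Earlier Proofs}

\textbf{The dual argument.}
For KL penalties, \citet[Appendix~A.5]{bonet} follow \citet{bonnotte}. They use strong duality, a translation-invariant form of the dual, uniform and Lipschitz bounds on the potentials, and a representation of smoothed potentials by oscillatory integrals. For TV penalties they use a second dual formula and a theorem of \citet{nadjahi}. We keep the idea of smoothing and need none of these other steps.

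Proposition~\ref{prop:counter} implies that their KL argument has a gap. One occurs where the modulus of the oscillatory integral is bounded using $\UOT(\proj\alpha,\proj\beta)$. That step requires a bound on the absolute value of the dual objective, whereas duality bounds it only from above. For example, when $\alpha=\beta\ne0$, the admissible potentials $f=g=-1$ have negative objective although $\UOT$ vanishes.

\textbf{The balanced argument.}
The scheme of a smoothing bound, Plancherel's identity and a geometric sum appears for balanced OT with $p\ge2$ in \citet[Theorem~1.3, Lemma~3.2 and Remark~3.5]{zighem}, and with a single scale in \citet{bobkov}. Lemma~\ref{lem:smooth} is a weaker form of Zighem's Theorem~1.3 and rests on the same idea of alternately cancelling common mass and smoothing. That idea descends from the dyadic bounds of \citet{dereich}, \citet{fournier} and \citet{weed}. Hiding a small atom inside the projected densities, as in Proposition~\ref{prop:counter}, is also used by \citet[Section~4.2]{zighem}. We show that this obstruction persists when mass can be created or destroyed.

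Our proof shortens this route in two places. First, the weaker smoothing bound is enough, and it follows by telescoping one triangle inequality. This replaces the recursive construction of a coupling with an auxiliary cost that records the distance travelled. Second, for $p<2$, Zighem reaches the sharp balanced exponent through a ridge decomposition, Radon transform estimates and interpolation. For \eqref{eq:claim}, Plancherel's identity suffices for all $p$, because Lemma~\ref{lem:fourier} has the factor $r^{p/q}$ in place of the Lipschitz constant $r$ of $x\mapsto e^{-irx}$. At $p=1$, the factor $r$ would only lead to the exponent $1/(d+2)$. The same lemma absorbs the penalties and, at $r=0$, the difference of masses.

\section{Conclusion}

The comparison between unbalanced OT and its sliced variants follows from a Fourier bound on each slice and a telescoping sum of Wasserstein distances. In dimension $d\ge2$, the exponent $1/(d+1)$ is valid exactly when $p\le d+1$, and beyond this threshold the optimal exponent is $1/p$. The argument for the upper bound on $\UOT$ uses the penalty only through \eqref{eq:phi}, so it applies to any entropy function with these properties.

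\begin{thebibliography}{99}

\bibitem[Bai et~al.(2023)]{bai}
Y.~Bai, B.~Schmitzer, M.~Thorpe, and S.~Kolouri.
Sliced optimal partial transport. In \emph{CVPR}, 2023.

\bibitem[Bobkov and G\"otze(2024)]{bobkov}
S.~G. Bobkov and F.~G\"otze.
Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

\bibitem[Bonet et~al.(2024)]{bonet}
C.~Bonet, K.~Nadjahi, T.~S\'ejourn\'e, K.~Fatras, and N.~Courty.
Slicing unbalanced optimal transport. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2306.07176.

\bibitem[Bonneel and Coeurjolly(2019)]{bonneel}
N.~Bonneel and D.~Coeurjolly.
SPOT: sliced partial optimal transport. \emph{ACM Transactions on Graphics}, 38(4), 2019.

\bibitem[Bonnotte(2013)]{bonnotte}
N.~Bonnotte.
\emph{Unidimensional and Evolution Methods for Optimal Transportation}. PhD thesis, Universit\'e Paris-Sud, 2013.

\bibitem[Carlier et~al.(2025)]{carlier}
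G.~Carlier, A.~Figalli, Q.~M\'erigot, and Y.~Wang.
Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

\bibitem[Chizat et~al.(2018)]{chizat}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard.
Unbalanced optimal transport: dynamic and Kantorovich formulations. \emph{Journal of Functional Analysis}, 274, 2018.

\bibitem[Dereich et~al.(2013)]{dereich}
S.~Dereich, M.~Scheutzow, and R.~Schottstedt.
Constructive quantization: approximation by empirical measures. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013.

\bibitem[Fournier and Guillin(2015)]{fournier}
N.~Fournier and A.~Guillin.
On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Liero et~al.(2018)]{liero}
M.~Liero, A.~Mielke, and G.~Savar\'e.
Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Inventiones Mathematicae}, 211, 2018.

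\bibitem[Nadjahi et~al.(2020)]{nadjahi}
K.~Nadjahi, A.~Durmus, L.~Chizat, S.~Kolouri, S.~Shahrampour, and U.~\c{S}im\c{s}ekli.
Statistical and topological properties of sliced probability divergences. In \emph{NeurIPS}, 2020.

\bibitem[Niles-Weed and Shkrob(2026)]{nilesweed}
J.~Niles-Weed and J.~Shkrob.
Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

\bibitem[Rabin et~al.(2012)]{rabin}
J.~Rabin, G.~Peyr\'e, J.~Delon, and M.~Bernot.
Wasserstein barycenter and its application to texture mixing. In \emph{Scale Space and Variational Methods in Computer Vision}, 2012.

\bibitem[Terzioglu and Murray(2026)]{terzioglu}
F.~Terzioglu and R.~Murray.
Stability of the $k$-plane transform on measures and H\"older-type comparisons of Wasserstein metrics. arXiv:2605.00375, 2026.

\bibitem[Villani(2003)]{villani}
C.~Villani.
\emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

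\bibitem[Weed and Bach(2019)]{weed}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\bibitem[Zighem(2026)]{zighem}
A.~Zighem.
Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

\end{thebibliography}

\appendix

\section{Postponed Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Fourier bound: Proof of Lemma~\ref{lem:fourier}}

\begin{proof}
Let $\pi$ be a plan for $\UOT(\proj\alpha,\proj\beta)$, with energy $E$. By comparison with the zero plan, it is enough to consider $E\le2\rho M$. Then \eqref{eq:pinsker} gives
\[
\|\pi_1-\proj\alpha\|+\|\pi_2-\proj\beta\|\lesssim E^{1/2}\lesssim E^{1/q},
\]
and in particular $m(\pi)\lesssim1$. Since $|e^{iu}-e^{iv}|\le\min(2,|u-v|)$ and $0\le q-p\le1$, we have $|e^{iu}-e^{iv}|^q\le2|u-v|^p$. By H\"older's inequality,
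\[
|\hat\pi_1(r)-\hat\pi_2(r)|\le\int|e^{-irx}-e^{-iry}|\dd\pi(x,y)\le m(\pi)^{1-1/q}\,(2r^pE)^{1/q}.
\]
The Fourier transforms of $\proj\alpha$ and $\proj\beta$ at $r$ are $\hat\alpha(r\theta)$ and $\hat\beta(r\theta)$. Adding the two displays thus gives $|\hat\alpha(r\theta)-\hat\beta(r\theta)|\lesssim(1+r)^{p/q}E^{1/q}$, and we take the infimum over $\pi$.
\end{proof}

\subsection{Smoothing bound: Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
For a compactly supported signed measure $\nu$ of total mass zero, let $w(\nu)\triangleq W_p(\nu^+,\nu^-)$. Consider compactly supported positive measures $\eta,\eta'$ of equal mass. Leaving their common part $\eta\wedge\eta'$ in place gives $W_p(\eta,\eta')\le w(\eta-\eta')$. Convolution with $\psi_k$ moves mass by at most $2^{-k}$, so $W_p(\eta,\eta*\psi_k)\le2^{-k}m(\eta)^{1/p}$. The triangle inequality along $\nu^+,\ \nu^+*\psi_k,\ \nu^-*\psi_k,\ \nu^-$ therefore yields
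\[
w(\nu)\le2^{1-k}\|\nu\|^{1/p}+w(\nu*\psi_k).
\]
Set $\nu_{N+1}\triangleq\alpha-\beta$ and $\nu_k\triangleq\nu_{k+1}*\psi_k$ for $k=N,\dots,0$. Telescoping gives
\[
W_p(\alpha,\beta)\le w(\nu_{N+1})\le\sum_{k=0}^N2^{1-k}\|\nu_{k+1}\|^{1/p}+w(\nu_0).
\]
The measure $\nu_0$ is supported in $B_{R+2}$, so $w(\nu_0)\le(2R+4)\|\nu_0\|^{1/p}$. Finally, $\|\nu_{N+1}\|\le2M$, and $\|\nu_k\|\le\|(\alpha-\beta)*\psi_k\|$ for $k\le N$, because convolutions with probability densities commute and do not increase the norm.
\end{proof}

\subsection{Equivalence of the losses: Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $U_\theta\triangleq\UOT(\proj\alpha,\proj\beta)$ and $S\triangleq\SUOT(\alpha,\beta)$.

The first two inequalities are Theorem~3.10 of \citet{bonet}, whose argument we recall. KL and TV do not increase under push-forward, so $U_\theta\le\OT(\proj\eta_1,\proj\eta_2)+\D(\eta_1|\alpha)+\D(\eta_2|\beta)$ for all $\eta_1,\eta_2$. Integrating in $\theta$ gives $\SUOT\le\USOT$. Projecting a plan $\pi$ gives $\SOT(\pi_1,\pi_2)\le\int|x-y|^p\dd\pi$, hence $\USOT\le\UOT$.

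It remains to prove that $\UOT(\alpha,\beta)\lesssim S^\gamma$, where $\gamma\triangleq1/\max(d+1,p)$. The smallest admissible constant is then automatically non-decreasing in $M$. Recall that $S\le2\rho M$. If $d=1$, then $\UOT(\alpha,\beta)=S\lesssim S^\gamma$, so let $d\ge2$. By translation and symmetry, we may assume that $\mathsf X\subset B_R$ and $\Delta\triangleq m(\alpha)-m(\beta)\ge0$.

\medskip\noindent\textbf{Equalizing the masses.}
Choose $t\in[0,1]$ with $m(t\alpha)=m(\beta)$, so that $\|\alpha-t\alpha\|=\Delta$. Using couplings of $t\alpha$ and $\beta$ as plans, we get from \eqref{eq:phi} that
\[
\UOT(\alpha,\beta)\le W_p(t\alpha,\beta)^p+\rho\Delta .
\]
Lemma~\ref{lem:fourier} at $r=0$ gives $\Delta^q\lesssim U_\theta$ for every $\theta$, hence $\Delta\lesssim S^{1/q}\lesssim S^\gamma$. It is thus enough to show that $W_p(t\alpha,\beta)^p\lesssim S^\gamma$. Let $\mu\triangleq t\alpha-\beta$. Since $|\hat\mu|\le|\hat\alpha-\hat\beta|+\Delta$, Lemma~\ref{lem:fourier} and Jensen's inequality give
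\begin{equation}\label{eq:sphere}
\int_{\Sph}|\hat\mu(r\theta)|^2\dd\sigma(\theta)\lesssim(1+r)^{2p/q}\int_{\Sph}U_\theta^{2/q}\dd\sigma(\theta)\le(1+r)^{2p/q}S^{2/q}.
\end{equation}

\medskip\noindent\textbf{Applying Plancherel's identity.}
Take the radial probability density $\psi(x)\triangleq(d+1)(1-|x|)_+/|B_1|$. This explicit choice serves to keep the constant independent of $d$. The function $\mu*\psi_k$ is supported in $B_{R+1}$. We apply Cauchy--Schwarz and Plancherel, then \eqref{eq:sphere} in polar coordinates with $(1+2^k|\xi|)^{2p/q}\le2\cdot2^{2kp/q}(1+|\xi|^2)$:
\begin{align*}
\|\mu*\psi_k\|^2
&\le\frac{|B_{R+1}|}{(2\pi)^d}\,2^{kd}\int_{\R^d}|\hat\mu(2^k\xi)|^2\,|\hat\psi(\xi)|^2\dd\xi\\
&\lesssim S^{2/q}\,2^{k(d+2p/q)}\cdot\frac{|B_{R+1}|}{(2\pi)^d}\int_{\R^d}(1+|\xi|^2)\,|\hat\psi(\xi)|^2\dd\xi .
\end{align*}
The last factor equals $|B_{R+1}|\int(\psi^2+|\nabla\psi|^2)\le2(d+1)^2(R+1)^d\le L^{2(d+1)}$, where $L\triangleq2R+2$. Hence
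\begin{equation}\label{eq:scale}
\|\mu*\psi_k\|\lesssim L^{d+1}\,S^{1/q}\,2^{ks},\qquad s\triangleq\frac d2+\frac pq .
\end{equation}

\medskip\noindent\textbf{Summing over the scales.}
Suppose first that $p\ge d+1$. Then $q=p$, $L^{d+1}\le L^p$ and $s/p\le(d+2)/(2d+2)\le2/3$. We insert \eqref{eq:scale} in Lemma~\ref{lem:smooth} and let $N\to\infty$ to obtain
\[
W_p(t\alpha,\beta)^p\lesssim S^{1/p}\Big(\sum_{k\ge0}2^{-k/3}\Big)^p\lesssim S^\gamma .
\]
Suppose now that $p<d+1$, so that $q<d+1$ as well. Set $a\triangleq(d+1)/q$ and $\delta\triangleq(L^qS^\gamma)^{1/p}$. Then $a\ge(\lfloor q\rfloor+1)/q>1$, and $s\le pa$ because $1/2\le p/q$. Thus \eqref{eq:scale} implies $\|\mu*\psi_k\|^{1/p}\lesssim(2^k\delta)^a$, and Lemma~\ref{lem:smooth} gives
\[
W_p(t\alpha,\beta)\lesssim2^{-N}+\sum_{k=0}^N2^{-k}(2^k\delta)^a\lesssim2^{-N}\big(1+(2^N\delta)^a\big).
\]
If $0<\delta\le1$, we choose $N$ with $\delta\le2^{-N}<2\delta$ and get $W_p(t\alpha,\beta)\lesssim\delta$. The same bound holds for $\delta=0$ by letting $N\to\infty$, and for $\delta>1$ because $W_p(t\alpha,\beta)\le2RM^{1/p}$. Therefore $W_p(t\alpha,\beta)^p\lesssim\delta^p\lesssim S^\gamma$.
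\end{proof}

\subsection{Limit on the exponent: Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\lambda$ be the uniform probability on the sphere $\partial B_R$. Set $\ell\triangleq R/4$ and fix $z$ with $|z|=\ell$. For $0<\varepsilon\le1/2$, define
\[
\alpha_\varepsilon\triangleq(1-\varepsilon)\lambda+\varepsilon\delta_0,
\qquad
\beta_\varepsilon\triangleq(1-\varepsilon)\lambda+\varepsilon\delta_z .
\]

\noindent\textbf{Lower bound.}
Let $\kappa\triangleq\min(\rho,\ell^p)$. Given a plan $\pi$, write $\pi_1(\{0\})=u\varepsilon$. The open ball $O\triangleq\{y:|y|<\ell\}$ is $\beta_\varepsilon$-null. Hence mass sent from $0$ into $O$ belongs to the singular part of $\pi_2$ and pays at least $\varphi'_\infty\ge\rho$ per unit. Mass sent from $0$ to the complement of $O$ pays at least $\ell^p$ per unit in transport. Moreover, $\D(\pi_1|\alpha_\varepsilon)\ge\varepsilon\varphi(u)$. By \eqref{eq:phi}, the energy of $\pi$ is at least
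\[
\kappa\varepsilon\big(u+(\sqrt u-1)^2\big)\ge\kappa\varepsilon/2 .
\]

\noindent\textbf{Upper bound.}
Since $d\ge2$, the measure $\proj\lambda$ has a density proportional to $(R^2-x^2)^{(d-3)/2}$ on $(-R,R)$, the same for all $\theta$. Choose $b>0$ such that this density is at least $2b$ on $[-2\ell,2\ell]$, and take $\varepsilon$ so small that $h\triangleq\varepsilon/b\le\ell$.

Let $F,G$ be the distribution functions of $\proj\alpha_\varepsilon$ and $\proj\beta_\varepsilon$. They agree outside $[-\ell,\ell]$. For $x\in[-\ell,\ell]$, we have $|F(x)-G(x)|\le\varepsilon$, and both functions increase by at least $bh=\varepsilon$ between $x$ and $x+h$. Consequently,
\[
F(x)\le G(x+h)\quad\text{and}\quad G(x)\le F(x+h)\qquad\text{for all }x\in\R .
\]
The quantile functions thus differ by at most $h$, and the quantile coupling gives $\OT(\proj\alpha_\varepsilon,\proj\beta_\varepsilon)\le h^p$. Taking $(\eta_1,\eta_2)=(\alpha_\varepsilon,\beta_\varepsilon)$ in the definition of $\USOT$, we conclude that $\SUOT\le\USOT\le\SOT\le h^p$ for this pair.
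\end{proof}

\subsection{\texorpdfstring{Weak$^*$}{Weak*} convergence: Proof of Corollary~\ref{cor:weak}}

\begin{proof}
Since $\SUOT\le\USOT\le\UOT$, two implications suffice.

Assume that $\alpha_n\rightharpoonup\alpha$, so that $m(\alpha_n)\to m(\alpha)$. If $\alpha=0$, then $\UOT(\alpha_n,\alpha)\le\rho\,m(\alpha_n)\to0$. Otherwise, $t_n\triangleq m(\alpha)/m(\alpha_n)\to1$ and $t_n\alpha_n\rightharpoonup\alpha$, so
\[
\UOT(\alpha_n,\alpha)\le W_p(t_n\alpha_n,\alpha)^p+\varphi(t_n)\,m(\alpha_n)\to0 .
\]

Conversely, assume that $\SUOT(\alpha_n,\alpha)\to0$. For large $n$, some slice admits a plan of energy at most $\rho$. Applying \eqref{eq:pinsker} to its two marginals gives
\[
|m(\alpha_n)-m(\alpha)|\le2\sqrt{m(\alpha_n)}+2\sqrt{m(\alpha)}+2 .
\]
The masses are therefore bounded, and $(\alpha_n)$ is weak$^*$ sequentially relatively compact. If $\alpha'$ is the limit of a subsequence, Lemma~\ref{lem:fourier} and Fatou's lemma give $\int|\widehat{\alpha'}(r\theta)-\hat\alpha(r\theta)|^q\dd\sigma(\theta)=0$ for every $r\ge0$. Both Fourier transforms are continuous, so they coincide and $\alpha'=\alpha$. Hence $\alpha_n\rightharpoonup\alpha$.
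\end{proof}

\end{document}
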